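# LOCAL CONVERGENCE OF THE SYMMETRIC BROWN–DENNIS ALGORITHM FROM ALMOST ALL INITIAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Dennis minimize a sum of squares by a Newton-like iteration in which the Hessian of each residual is replaced by a secant approximation. Their convergence theorem requires accurate initial approximations. We remove this requirement for the algorithm with Powell's symmetric update, at a minimizer where the Hessian of the objective is positive definite and the residual Hessians satisfy a Lipschitz condition. Suppose the weighted error of the initial matrices and the direction of the starting point avoid a closed set of codimension one. Then the unmodified algorithm converges Q-superlinearly from all sufficiently near starting points, however large that error is. Consequently, for almost all symmetric initial matrices, the successful starting points have density one at the minimizer. Examples show that the exceptional set is necessary and that the theorem is false for the single-rank update.

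## 1. Introduction

Consider the problem of minimizing
$$\phi(x)=\sum_{i=1}^M f_i(x)^2,\qquad x\in\mathbb R^N .$$
Write $F=(f_1,\dots,f_M)^T$, and let $J$ be the Jacobian of $F$ and $H_i$ the Hessian of $f_i$. The stationary points of $\phi$ are the zeros of $G=J^TF$, and
$$J_G(x)=J(x)^TJ(x)+\sum_{i=1}^M f_i(x)H_i(x).\tag{1}$$

The Gauss–Newton method omits the sum in (1) and can be repelled by a minimizer with a large residual. Brown and Dennis [1] keep the sum and replace each $H_i$ by a matrix $B_{i,n}$, revised after every step by Broyden's single-rank formula or by Powell's symmetric formula. Their main result, [1, Theorem 1], gives convergence to a nondegenerate zero $x^*$ of $G$ under two smallness conditions: $x_0$ is near $x^*$, and every $B_{i,0}$ is near $H_i(x_0)$.

Later work strengthened the conclusion and kept the second condition. Broyden, Dennis and Moré [2] proved Q-superlinear convergence for both formulas. Dennis and Walker [4] extended this to iterations in which part of the matrix is computed exactly, and Huschens [7] obtained quadratic convergence at zero residuals with a single stored matrix. Explicit bounds of the form $(C/\sqrt n)^n$ are given in [8] for BFGS and DFP and in [11] for Broyden's method, again from an accurate initial matrix.

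Inaccurate initial matrices have been handled by other devices. Powell [14] restricts the length of the step, and Moré and Trangenstein [13] alter the update to keep the matrices nonsingular. Rodomanov and Nesterov [15] start the convex Broyden class from a large multiple of the identity and use positive definiteness, which Powell's formula does not preserve. The randomized method of Liu and Luo [12] needs no accurate initial matrix, but for overdetermined problems its guarantee is a linear rate under a bound on the sum in (1).

We show that, at a nondegenerate minimizer, the symmetric algorithm needs neither the second condition nor any such device, apart from exceptional data. The exceptional data form a closed set of codimension one, which can be specified in terms of $J_G(x^*)$ alone. To our knowledge this is new even for Powell's method applied to a general objective function.

The proof shows that on a positive definite quadratic, outside a set of codimension one, the iteration drives its own matrix error to zero. Powell [14] proved convergence of the matrices by assuming uniformly linearly independent steps, and Ge and Powell [6] showed that variable metric matrices need not tend to the Hessian. We assume nothing about the steps. Instead we prove that a run along which the error persists is unstable. The tool is an invariant cone, as in the Hadamard–Perron theorem [9, §6.2]. The plan of pulling a small stable set back along the iteration is borrowed from work on the avoidance of saddle points [10].

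The algorithms are recalled in §2 and the theorems are proved in §3. The examples in §4 mark the limits of the results.

## 2. Description of the algorithms

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symmetric $N\times N$ matrices form the space $\mathrm{Sym}$, and $\mathbb S$ is the unit sphere of $\mathbb R^N$.

Given $x_n$ and $B_{1,n},\dots,B_{M,n}$, both algorithms of [1] take the full step
$$A_n=J(x_n)^TJ(x_n)+\sum_i f_i(x_n)B_{i,n},\qquad s_n=-A_n^{-1}G(x_n),\qquad x_{n+1}=x_n+s_n .$$
Put
$$u_n=\frac{s_n}{|s_n|},\qquad P_n=I-u_nu_n^T,\qquad y_{i,n}=\frac{\nabla f_i(x_{n+1})-\nabla f_i(x_n)}{|s_n|}.$$

**ALGORITHM 2.1** (single-rank update). Set
$$B_{i,n+1}=B_{i,n}P_n+y_{i,n}u_n^T.$$

**ALGORITHM 2.2** (symmetric update). Start from symmetric $B_{i,0}$ and set
$$B_{i,n+1}=P_nB_{i,n}P_n+y_{i,n}u_n^T+u_ny_{i,n}^T-(u_n^Ty_{i,n})u_nu_n^T .$$

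**REMARK 2.1.** An algorithm stops when $G(x_n)=0$. It *breaks down* if, before stopping, it meets a singular $A_n$ or leaves the domain of $F$. Stopping at $x^*$ counts as Q-superlinear convergence, and estimates refer to the iterates that exist.

## 3. Convergence results

Throughout we make the assumption of [1, Theorem 1].

**(L)** The $f_i$ are twice differentiable on an open convex neighborhood $\Omega$ of a zero $x^*$ of $G$. The matrix $H=J_G(x^*)$ is nonsingular, and $\|H_i(x)-H_i(x^*)\|\le K|x-x^*|$ on $\Omega$.

We take $x^*=0$ in the proofs and write
$$\sigma=\|H^{-1}\|^{-1},\qquad e_n=|x_n-x^*|,\qquad d_n=\max_i\|B_{i,n}-H_i(x^*)\|_F .$$
The main role is played by the weighted error
$$E_n=\sum_i f_i(x^*)\,\big(B_{i,n}-H_i(x^*)\big).$$

For $u\in\mathbb S$ and $P=I-uu^T$, let $T_uE=EP$ for Algorithm 2.1 and $T_uE=PEP$ for Algorithm 2.2. In both cases
$$\|T_uE\|\le\|E\|,\qquad \|T_uE\|_F^2\le\|E\|_F^2-|Eu|^2 .\tag{2}$$

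The first two lemmas are versions of the bounded deterioration estimates of [1], [2]. The averaging step in Lemma 2 is that of [8], [11].

**LEMMA 1.** *There are $r,L>0$ such that $x^*$ is the only zero of $G$ within distance $r$ of $x^*$, and the following hold for either algorithm. If $e_n\le r$, then*
$$|G(x_n)-H(x_n-x^*)|\le Le_n^2,\qquad \|A_n-H-E_n\|\le L(1+d_n)e_n .\tag{3}$$
*If also $e_{n+1}\le r$, then*
$$\|E_{n+1}-T_{u_n}E_n\|_F\le L(e_n+e_{n+1}),\qquad d_{n+1}\le d_n+L(e_n+e_{n+1}).\tag{4}$$

*Proof.* Expanding both factors in $G=\sum f_i\nabla f_i$ about $0$ gives the first estimate in (3), and hence the isolation of the zero. The second follows from
$$A_n-H-E_n=J(x_n)^TJ(x_n)-J(0)^TJ(0)+\sum_i\big(f_i(x_n)-f_i(0)\big)B_{i,n}.$$

By the mean value inequality, $|y_{i,n}-H_i(0)u_n|\le K\max(e_n,e_{n+1})$. Each update is linear in the pair $(B,y)$ and maps $(H_i(0),H_i(0)u_n)$ to $H_i(0)$. Therefore
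$$\big\|B_{i,n+1}-H_i(0)-T_{u_n}\big(B_{i,n}-H_i(0)\big)\big\|_F\le 3K\max(e_n,e_{n+1}).$$
This and (2) give (4). ∎

Let $\nu(E)=\|H^{-1}E\|$ for Algorithm 2.1 and $\nu(E)=\|E\|/\sigma$ for Algorithm 2.2. Then $\|H^{-1}E\|\le\nu(E)\le\|E\|/\sigma$ and $\nu(T_uE)\le\nu(E)$.

**LEMMA 2.** *Given $\gamma<1$ and $d$, there are $\varepsilon,C>0$ with the following property. If $\nu(E_0)\le\gamma$, $d_0\le d$ and $e_0\le\varepsilon$, then the algorithm does not break down and converges Q-superlinearly to $x^*$. Moreover*
$$e_n\le (C/\sqrt n)^ne_0\quad(n\ge1),\qquad \|A_n-H\|\le\|E_0\|+Ce_0\quad(n\ge0).$$

*Proof.* Constants here depend only on the problem, $\gamma$ and $d$. By (3) and (4), there is $\eta\in(0,r]$ such that $\sum_{j\le n}e_j\le\eta$ implies
$$d_j\le d+1,\qquad \|H^{-1}(A_j-H)\|\le(1+\gamma)/2\qquad(j\le n).$$
Suppose that the sum is at most $\eta$. For $j\le n$, the matrix $A_j$ is then invertible and $|s_j|\le Ce_j$. Put $w_j=E_ju_j$. The identity
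$$Hx_{j+1}=\big(Hx_j-G(x_j)\big)-(A_j-H)s_j$$
and (3) give
$$e_{j+1}\le C(|w_j|+e_j)e_j\qquad(j\le n).\tag{5}$$

The $E_j$ are bounded, so (2) and (4) give
$$|w_j|^2\le\|E_j\|_F^2-\|E_{j+1}\|_F^2+C(e_j+e_{j+1})\qquad(j<n).$$
Hence $\sum_{j\le n}(|w_j|+e_j)^2\le C$. Multiplying the inequalities (5) and comparing geometric and arithmetic means, we obtain $e_k\le(C/\sqrt k)^ke_0$ for $1\le k\le n+1$.

It follows that $\sum_{j\le n+1}e_j\le C'e_0$, with $C'\ge1$ independent of $n$. Taking $\varepsilon=\eta/C'$ closes the induction. Since $w_j\to0$, (5) gives Q-superlinear convergence. The bound on $A_n-H$ follows from (2)–(4). ∎

**For the rest of this section, $H$ is positive definite and we consider Algorithm 2.2.** Dropping the error terms in Lemma 1 leaves the *model iteration*
$$(H+E_n)s_n=-Hx_n,\qquad x_{n+1}=x_n+s_n,\qquad E_{n+1}=P_nE_nP_n .\tag{6}$$
A step of (6) can be taken when $x_n\ne0$ and $H+E_n$ is nonsingular. In Lemmas 3–6 all symbols refer to this iteration.

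Since $Hx_{n+1}=-E_ns_n$, the vectors $w_n=E_nu_n$ satisfy
$$w_n=\rho_n(H+E_{n+1})u_{n+1}=\rho_n(Hu_{n+1}+w_{n+1}),\qquad \rho_n=|s_{n+1}|/|s_n|>0 .\tag{7}$$
Thus $(E_n,u_n)$ determines $(E_{n+1},u_{n+1})$ whenever $w_n\neq0$ and $H+E_{n+1}$ is nonsingular. We call an infinite sequence $(E_n,u_n)_{n\ge0}$ generated in this way an *orbit*.

Let $0<\mu\le b$ and $0<\theta<1$, with $\theta^4<\mu$. We say that an orbit *stalls* if, for every $n\ge0$,

- $\mu\le\|E_n\|\le b$ and $|w_n|\le\theta^4$;
- no eigenvalue of $E_n$ has modulus in the interval $(\theta^4,\mu)$.

Let $R_n$ be the orthogonal projector onto the span of the eigenvectors of $E_n$ whose eigenvalues have modulus at least $\mu$. The next lemma shows that two stalling orbits cannot start with a difference lying mainly in the range of $R_0$.

**LEMMA 3.** *If $\theta$ is sufficiently small in terms of $H,\mu,b$, then any two stalling orbits $(E_n,u_n)$ and $(\tilde E_n,\tilde u_n)$ satisfy*
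$$|R_0(\tilde u_0-u_0)|\le\theta^2|\tilde u_0-u_0|+\theta^{-1}\|\tilde E_0-E_0\|.\tag{8}$$

*Proof.* Constants $C$ depend only on $H,\mu,b$. The prefix $\Delta$ denotes a quantity of the second orbit minus the same quantity of the first. Put
$$p_n=|R_n\Delta u_n|,\qquad q_n=|\Delta u_n|,\qquad \delta_n=\|\Delta E_n\|,\qquad z_n=E_nR_n\Delta u_n .$$

For small $\theta$, the definition of stalling and (7) give
$$\|E_n-E_nR_n\|\le\theta^4,\qquad \|E_{n+1}-E_n\|\le2|w_n|\le2\theta^4,\qquad \tilde\rho_n\le C\theta^4.$$
Using $\Delta w_n=E_n\Delta u_n+(\Delta E_n)\tilde u_n$ and $\|\Delta P_n\|\le2q_n$, we also have
$$\mu p_n\le|z_n|\le bp_n,\qquad |\Delta w_n-z_n|\le\theta^4q_n+\delta_n,\qquad \delta_{n+1}\le\delta_n+4bq_n .\tag{9}$$

Consider the cone condition
$$p_n>0,\qquad q_n\le\theta^{-2}p_n,\qquad \delta_n\le\theta p_n .\tag{10}$$
If (8) fails, then (10) holds for $n=0$. We shall prove that (10) passes from $n$ to $n+1$ and forces $p_{n+1}\ge2p_n$. This is a contradiction, because $p_n\le2$ for all $n$.

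Assume (10). Then (9) gives
$$|\Delta w_n-z_n|\le2\theta p_n,\qquad \delta_{n+1}\le C\theta^{-2}p_n.$$
Applying (9) at index $n+1$ and using $\tilde\rho_n\le C\theta^4$, we get
$$\tilde\rho_n|\Delta w_{n+1}|\le C\big(\tilde\rho_np_{n+1}+\theta^4\tilde\rho_nq_{n+1}+\theta^2p_n\big).\tag{11}$$
Subtracting the relations (7) for the two orbits gives
$$H^{-1}\Delta w_n=\Delta\rho_n\,(u_{n+1}+H^{-1}w_{n+1})+\tilde\rho_n(\Delta u_{n+1}+H^{-1}\Delta w_{n+1}).\tag{12}$$
We use this identity twice.

First let $\zeta=\tilde\rho_n\tilde u_{n+1}-\rho_nu_{n+1}=\Delta\rho_n\,u_{n+1}+\tilde\rho_n\Delta u_{n+1}$. Since both directions are unit vectors, $|\Delta\rho_n|\le|\zeta|$, and hence $\tilde\rho_nq_{n+1}\le2|\zeta|$. Solving (12) for $\zeta$ and using (11) yields
$$|\zeta|\le C\big(p_n+\tilde\rho_np_{n+1}+\theta^4|\zeta|\big).$$
For small $\theta$, therefore,
$$|\Delta\rho_n|+\tilde\rho_nq_{n+1}\le C(p_n+\tilde\rho_np_{n+1}).\tag{13}$$

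Next take the inner product of (12) with $z_n$. Because $H$ is positive definite, the left side satisfies
$$z_n^TH^{-1}\Delta w_n\ge\big(\mu^2/\|H\|-C\theta\big)p_n^2 .$$
For the right side, the symmetry of $E_n$ gives
$$|z_n^Tu_{n+1}|\le p_n|E_nu_{n+1}|\le3\theta^4p_n,$$
$$|z_n^T\Delta u_{n+1}|\le p_n|E_n\Delta u_{n+1}|\le p_n\big(bp_{n+1}+3\theta^4q_{n+1}\big).$$
With (11) and (13), these show that the right side is at most
$$Cp_n\big(\theta^4|\Delta\rho_n|+\tilde\rho_np_{n+1}+\theta^4\tilde\rho_nq_{n+1}+\tilde\rho_n|\Delta w_{n+1}|\big)\le Cp_n\big(\theta^2p_n+\tilde\rho_np_{n+1}\big).$$
For small $\theta$ we conclude that
$$p_n\le C\tilde\rho_np_{n+1}\le C\theta^4p_{n+1}.$$

Substituting the first of these inequalities in (13) and dividing by $\tilde\rho_n$ gives $q_{n+1}\le Cp_{n+1}$. Also $\delta_{n+1}\le C\theta^{-2}p_n\le C\theta^2p_{n+1}$. Hence, for small $\theta$, (10) holds at $n+1$ and $p_{n+1}\ge2p_n$. ∎

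Call a subset of a $k$-dimensional manifold *thin* if its Hausdorff dimension is at most $k-1$. Thin sets have measure zero. We use three elementary facts.

- Countable unions of thin sets are thin.
- The preimage of a thin set under a smooth submersion is thin, since a submersion is locally a projection.
- The zero set of a real-analytic function that vanishes on no open set is thin. Indeed, each zero lies in the regular part of the zero set of the function or of one of its partial derivatives.

Let $N\ge2$. After one step of (6) the error matrix annihilates the previous direction, so the natural state space is
$$X=\{(a,E,u)\in\mathbb S\times\mathrm{Sym}\times\mathbb S:\ Ea=0\}.$$
This is a vector bundle over $\mathbb S\times\mathbb S$, and thus a connected real-analytic manifold.

For each pair $\mu\le b$, fix a $\theta$ for which Lemma 3 holds and $\theta^2+2\theta^4/\mu\le\frac14$. Let $Z(\mu,b)$ be the set of $(a,E,u)\in X$ such that $(E,u)$ starts a stalling orbit.

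**LEMMA 4.** *The set $Z(\mu,b)$ is thin in $X$.*

*Proof.* Fix $(\bar a,\bar E,\bar u)\in Z(\mu,b)$ and a unit eigenvector $g$ of $\bar E$ whose eigenvalue $\lambda$ has $|\lambda|\ge\mu$. Then $|g^T\bar u|\le\theta^4/\mu\le\frac18$. Near the fixed point, write
$$u=\alpha g+\sqrt{1-\alpha^2}\,\hat u,\qquad \hat u\perp g,\quad|\hat u|=1.$$
We use $(a,E)$, $\hat u$ and $\alpha$ as coordinates, on a neighborhood where $|\alpha|\le\frac12$ and $\|E-\bar E\|\le\theta^4$.

Take two points of $Z(\mu,b)$ in this neighborhood, and let $E$ and $R_0$ belong to the first. From
$$\lambda(I-R_0)g=(I-R_0)Eg+(I-R_0)(\bar E-E)g$$
we get $|(I-R_0)g|\le2\theta^4/\mu$. Lemma 3 now gives
$$|\Delta\alpha|=|g^T\Delta u|\le|R_0\Delta u|+\frac{2\theta^4}{\mu}|\Delta u|\le\tfrac14|\Delta u|+\theta^{-1}\|\Delta E\|.$$
Since $|\Delta u|\le2|\Delta\alpha|+|\Delta\hat u|$, it follows that
$$|\Delta\alpha|\le\tfrac12|\Delta\hat u|+2\theta^{-1}\|\Delta E\|.$$
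So $Z(\mu,b)$ is locally the graph of a Lipschitz function of the coordinates other than $\alpha$, defined on some set of those coordinates. Such a graph is thin, and countably many of the neighborhoods cover $Z(\mu,b)$. ∎

A run may begin to stall only after many steps, so we must pull $Z(\mu,b)$ back along the iteration. With $P=I-uu^T$, let $X'\subset X$ be the open set on which
$$(u^TEu)\,\det(PEP+uu^T)\,\det(H+PEP)\ne0 .$$
This product is nonzero when $E=I-aa^T$ and $0<|a^Tu|<1$, so $X\setminus X'$ is thin. One step of the iteration is the real-analytic map
$$\Phi:X'\to X,\qquad \Phi(a,E,u)=\left(u,\ PEP,\ \frac{(H+PEP)^{-1}Eu}{|(H+PEP)^{-1}Eu|}\right).$$

**LEMMA 5.** *The preimage under $\Phi$ of a thin set is thin.*

*Proof.* Suppose $\Phi(a,E,u)=(u,E',u')$. Then $Eu=\rho(H+E')u'$ for some $\rho>0$. In an orthonormal basis beginning with $u$,
$$E=\begin{pmatrix}\rho\alpha&\rho\beta^T\\ \rho\beta&D\end{pmatrix},$$
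where $\alpha,\beta,D$ are determined by $(u,E',u')$. By the definition of $X'$, we have $\alpha\ne0$ and $\det D\ne0$.

The condition $\det E=0$ reads $\alpha=\rho\,\beta^TD^{-1}\beta$. It determines $\rho$, and hence $E$. As $E$ has rank $N-1$, it determines $a$ up to sign. Thus $\Phi$ is at most two-to-one.

If the Jacobian determinant of $\Phi$ vanished on an open set, the rank theorem, applied at a point of maximal rank in that set, would produce a curve on which $\Phi$ is constant. Hence the critical points of $\Phi$ form a thin set. Away from them, $\Phi$ is a local diffeomorphism. ∎

**LEMMA 6.** *Let $N\ge2$. For all $(E_0,x_0)\in\mathrm{Sym}\times\mathbb S$ outside a thin set, every step of (6) can be taken and $E_n\to0$.*

*Proof.* Let $Y_0$ be the union of $X\setminus X'$ and the sets $Z(\mu,b)$ with rational $\mu,b$. Put $Y=\bigcup_{n\ge0}\Phi^{-n}(Y_0)$. By Lemmas 4 and 5, $Y$ is thin. A point outside $Y$ starts an orbit, and we claim that $E_n\to0$ along it.

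By (2), $\sum|w_n|^2<\infty$. Multiplication by an orthogonal projector does not increase any singular value. Thus each ordered singular value of $E_n$ decreases to a limit.

Suppose that some limit is positive. Choose a positive rational $\mu$ below all the positive limits, and a rational $b\ge\sup\|E_n\|$. For all large $n$, we have $|w_n|\le\theta^4$, and the singular values with limit zero are at most $\theta^4$. A tail of the orbit therefore stalls, so some iterate of the point lies in $Z(\mu,b)$. This contradicts the choice of the point and proves the claim.

It remains to treat the first step, which is the composition
$$(E_0,x_0)\mapsto(E_0,u_0)\mapsto(u_0,E_1,w_0)\mapsto(u_0,E_1,u_1)\in X .$$
The first map is a diffeomorphism on the set where $\det(H+E_0)\neq0$. The second is a diffeomorphism onto $\{(u,E,w):Eu=0\}$, with inverse given by
$$E_0=E_1+w_0u_0^T+u_0w_0^T-(u_0^Tw_0)u_0u_0^T.$$
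The third is a submersion on the set where $w_0\ne0$ and $\det(H+E_1)\ne0$. The excluded sets are thin, and so is the preimage of $Y$. ∎

We now return to the nonlinear problem.

**THEOREM 1.** *Assume (L), let $H$ be positive definite, and let $0<\tau\le\sigma$. There is a closed thin set $W\subset\mathrm{Sym}\times\mathbb S$, depending only on $H$ and $\tau$ and containing no pair $(E,v)$ with $\|E\|<\tau$, which has the following property.*

*For every compact $\mathcal C\subset(\mathrm{Sym}\times\mathbb S)\setminus W$ and every $d$, there are $\varepsilon,C,m$ such that, whenever the $B_{i,0}$ are symmetric and*
$$d_0\le d,\qquad 0<e_0\le\varepsilon,\qquad \Big(E_0,\frac{x_0-x^*}{e_0}\Big)\in\mathcal C,$$
*Algorithm 2.2 does not break down and converges Q-superlinearly to $x^*$. Moreover*
$$e_n\le(C/\sqrt n)^ne_0\quad(n\ge1),\qquad \|A_n-H\|<\tau\quad(n\ge m).$$

*Proof.* We mark the model iteration by bars. Let $U$ be the set of $(\bar E_0,\bar x_0)\in\mathrm{Sym}\times\mathbb S$ for which, for some $m\ge0$, the first $m$ steps of (6) can be taken and $\|\bar E_m\|<\tau$. This set is open and contains all pairs with $\|\bar E_0\|<\tau$. Let $W$ be its complement. For $N\ge2$, $W$ is thin by Lemma 6. For $N=1$ it is thin because $\bar E_1=0$ unless $\bar E_0=-H$.

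Fix a point of $U$, its index $m$, and $\tau'$ with $\|\bar E_m\|<\tau'<\tau$. Write $t=e_0$. Let the data of Algorithm 2.2 vary so that $d_0\le d$ and
$$(E_0,\ x_0/t,\ t)\to(\bar E_0,\ \bar x_0,\ 0).$$
We claim that, for each $n\le m$, the iterate $x_n$ eventually exists and
$$x_n/t\to\bar x_n,\qquad E_n\to\bar E_n,\qquad\limsup d_n\le d .$$

Suppose this holds for some $n<m$. By (3), $A_n$ tends to the nonsingular matrix $H+\bar E_n$, and $G(x_n)/t\to H\bar x_n\ne0$. Hence $s_n/t\to\bar s_n\ne0$ and $u_n\to\bar u_n$. Then (4) gives the claim for $n+1$.

Consequently, for $(E_0,x_0/t)$ in a neighborhood of the chosen point and for small $t$,
$$e_n\le Ce_0\quad(n\le m),\qquad \|E_m\|\le\tau',\qquad d_m\le d+1 .$$
Apply Lemma 2 to the run starting at index $m$, with $\gamma=\tau'/\sigma<1$. It excludes breakdown and gives Q-superlinear convergence. For small $e_0$ it also gives $\|A_n-H\|\le\tau'+Ce_0<\tau$ for $n\ge m$.

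Finally, $n^n/(n-m)^{n-m}\le n^m\exp(m)$ for $n>m$. The error bound of Lemma 2 therefore implies the stated one, with a larger $C$. A finite cover of $\mathcal C$ by such neighborhoods completes the proof. ∎

Taking $\tau=\sigma$ and $\mathcal C=\{\|E\|\le\sigma/2\}\times\mathbb S$ recovers [1, Theorem 1] for Algorithm 2.2 at a minimizer. In general, $\mathcal C$ may contain matrices of arbitrarily large norm, and $A_0$ may be indefinite.

Say that Algorithm 2.2, with given initial matrices, *converges with density one* if it converges Q-superlinearly to $x^*$ from a subset of the ball $|x_0-x^*|\le t$ whose share of the volume tends to $1$ as $t\to0$.

**THEOREM 2.** *Assume (L) and let $H$ be positive definite.*

*(a) Algorithm 2.2 converges with density one for Lebesgue-almost every $(B_{1,0},\dots,B_{M,0})\in\mathrm{Sym}^M$.*

*(b) There is a null set $\mathcal N\subset\mathrm{Sym}^2$, depending only on $N$, with the following property. If the pair*
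$$\Gamma=J(x^*)^TJ(x^*),\qquad S=\sum_if_i(x^*)H_i(x^*)$$
*lies outside $\mathcal N$, then Algorithm 2.2 converges with density one from $B_{1,0}=\dots=B_{M,0}=0$.*

*Proof.* Take $\tau=\sigma$. Call $E$ *good* if the section $\{v:(E,v)\in W\}$ has measure zero in $\mathbb S$. By Fubini's theorem, almost every $E$ is good.

Suppose $E_0$ is good and $\eta>0$. The complement of its section contains a compact set $V$ of normalized measure greater than $1-\eta$. Theorem 1, with $\mathcal C=\{E_0\}\times V$, gives convergence from the sector over $V$ in every sufficiently small ball. Thus a good $E_0$ gives convergence with density one.

If $F(x^*)=0$, then $E_0=0$ is good for all initial matrices. Otherwise $E_0$ is a surjective affine function of the initial matrices. This proves (a).

For (b), the condition defining $U$ is open jointly in $(H,\bar E_0,\bar x_0)$. Fubini's theorem therefore shows that $E$ is good for $H$ for almost every pair $(H,E)$ with $H$ positive definite. For zero initial matrices, $(H,E_0)=(\Gamma+S,-S)$, which is an invertible linear change of variables. ∎

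**REMARK 3.1.** In (b), the first step is a Gauss–Newton step and no initial second derivatives are used. The Gauss–Newton map has derivative $-\Gamma^{-1}S$ at $x^*$, so $x^*$ is unstable for that method when the spectral radius of $\Gamma^{-1}S$ exceeds one. Part (b) places no bound on this radius.

**REMARK 3.2.** The proof of Theorem 1 uses the algorithm only through Lemma 1. The theorem therefore also holds for two other methods, with $d_n=\|E_n\|_F$.

- Powell's method with unit steps for a general objective whose Hessian is positive definite at the stationary point $x^*$ and Lipschitz at $x^*$. Here $G$ is the gradient and $E_n=A_n-H$.
- The least squares method $A_n=J(x_n)^TJ(x_n)+S_n$, in which the single matrix $S_n$ is updated by Powell's formula with $y_n=\sum_if_i(x_{n+1})y_{i,n}$, the secant vector used in [3]. Here $E_n=S_n-S$.

In each case $y_n$ differs from $Hu_n$ or $Su_n$, respectively, by $O(e_n+e_{n+1})$, and the proof of Lemma 1 applies.

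**REMARK 3.3.** We do not estimate $\varepsilon$ in terms of $\mathcal C$, and we do not claim that the rate in Theorem 1 is optimal. Positive definiteness enters through the lower bound for $z_n^TH^{-1}\Delta w_n$ in Lemma 3. For indefinite $H$ we have only Lemma 2.

## 4. Examples

**Example 4.1. The exceptional set is necessary.** Let $H$ be positive definite and $F(x^*)\ne0$.

Suppose $H+E$ is singular. Choose initial matrices with $E_0=E$, and any $x_0$ near $x^*$. Adding
$$\frac{f_i(x_0)}{|F(x_0)|^2}\,(H+E-A_0)$$
to each $B_{i,0}$ makes the new $A_0$ equal to $H+E$. By (3), this changes $E_0$ by only $O(e_0)$. Any set $W$ with the property in Theorem 1 must therefore contain $\{E:\det(H+E)=0\}\times\mathbb S$. So codimension one cannot be improved.

Exceptional directions also occur for an open set of initial matrices. Let $N\ge2$, let $g$ be a unit eigenvector of $H$ for the eigenvalue $\sigma$, and let $E_0=-c\,gg^T$ with $c>\sigma$. The determinant of $H+P_0E_0P_0$ is positive when $u_0=g$ and negative when $u_0\perp g$. It takes both signs for all nearby $E_0$ as well.

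In the model, $u_0$ ranges over all of $\mathbb S$ as $x_0$ does. By Lemma 1, the continuous function $\det A_1$ then changes sign, and so vanishes, on every sufficiently small sphere about $x^*$. At these zeros $x_1\ne x^*$, since $E_0u_0$ is bounded away from zero near the directions for which $H+P_0E_0P_0$ is singular. Breakdown thus occurs from points arbitrarily near $x^*$, and "density one" in Theorem 2(a) cannot be replaced by a full neighborhood.

**Example 4.2. Theorem 1 is false for Algorithm 2.1.** Let $N=2$ and $M=3$. We exhibit an open set of pairs $(E,v)$, including some with $E$ symmetric, that has the following property. For each of its pairs there is a $C^\infty$ problem with $H=I$, together with initial matrices giving $E_0=E$, for which Algorithm 2.1 breaks down from a sequence of points tending to $x^*$ in the direction $v$. The construction exploits the finite termination of Broyden's method on linear systems, discovered by Gay [5].

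For $x=(\xi_1,\xi_2)$, take
$$f_1=\xi_1,\qquad f_2=\xi_2,\qquad f_3=1+h(x),$$
where $h$ and all its derivatives vanish at $x^*=0$. Let $B_{1,0}=B_{2,0}=0$. These two matrices remain zero, $H=I$, and $E_n=B_{3,n}$. At an iterate where $h=0$,
$$G=x_n+\nabla h,\qquad A_n=I+\nabla h\nabla h^T+E_n .$$

First let $h\equiv0$, and mark this run by bars. From
$$\bar E_0=\begin{pmatrix}42&6\\6&0\end{pmatrix},\qquad \bar x_0=(-43,-6),$$
we obtain $\bar x_1=(-42,-6)$, $\bar x_2=(-36,0)$, $\bar x_3=(-54,0)$, and
$$\bar E_1=\begin{pmatrix}0&6\\0&0\end{pmatrix},\qquad \bar E_2=\begin{pmatrix}-3&3\\0&0\end{pmatrix},\qquad \bar E_3=\begin{pmatrix}0&3\\0&0\end{pmatrix}.$$

For all nearby data, $\bar E_1$ has rank one. Its range is spanned by a unit vector $a$ and contains the ranges of $\bar E_2$ and $\bar E_3$. Since $\bar x_{n+1}=-\bar E_n\bar s_n$, the vectors $\bar x_2,\bar x_3,\bar s_2$ are parallel to $a$. By continuity, $\bar x_0,\dots,\bar x_3$ are distinct and nonzero, and
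$$\bar E_3=c\,aa_\perp^T,\qquad \bar x_3=\kappa\bar s_2,\qquad c>2,\quad\kappa>2,$$
where $a_\perp$ is a unit vector orthogonal to $a$. Fix any such data, and put $(E,v)=(\bar E_0,\bar x_0/|\bar x_0|)$.

Now start from $t\bar x_0$. Suppose that $h$ and $\nabla h$ vanish at all the iterates, except that $\nabla h(t\bar x_3)=\beta$. Then $x_n=t\bar x_n$ for $n\le3$, and direct calculation gives
$$E_3=\bar E_3+\frac{\beta\bar s_2^T}{t|\bar s_2|^2},\qquad A_3x_4=(\kappa-1+\beta^Tx_3)\beta,\qquad E_4=E_3P_3-\frac{\beta s_3^T}{|s_3|^2}.$$

Keep $t$ fixed, put $\beta=\epsilon\omega$ with $|\omega|=1$, and let $\epsilon\to0$. Uniformly in $\omega$,
$$E_4\to\bar E_3,\qquad s_4/\epsilon\to-(\kappa-1)(I+\bar E_3)^{-2}\omega .$$
The limiting direction $u$ of $s_4$ ranges over the whole circle as $\omega$ does, and
$$\det A_5=\det(I+E_4P_4)\to1-c\,(u^Ta)(u^Ta_\perp).$$
Since $c>2$, this limit takes both signs. For every small $\epsilon$, some $\omega$ therefore makes $A_5$ singular.

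For this choice, $x_4$ and $x_5$ are $O(\epsilon)$ and $x_4\ne0$. Also $x_5=-E_4s_4\ne0$, since otherwise $A_5$ would equal the nonsingular matrix $A_4$. So the algorithm breaks down.

It remains to realize infinitely many such runs with one function $h$. Choose a smooth $\chi$ that equals $1$ near $\bar x_3$ and whose compact support avoids $0,\bar x_0,\bar x_1,\bar x_2$. Let $0<c_1\le|x|\le c_2$ hold on this support and at $\bar x_0,\dots,\bar x_3$. Put
$$h_j(x)=\beta_j^T(x-t_j\bar x_3)\,\chi(x/t_j),\qquad h=\sum_{j\ge1}h_j .$$

Given $t_j$, choose $\beta_j$ as above, so small that $\|h_j\|_{C^j}\le2^{-j}$ and $|x_4|,|x_5|<c_1t_j$. Then choose $t_{j+1}\le t_j/2$ with $c_2t_{j+1}<\min(|x_4|,|x_5|)$. The supports of the $h_j$ are disjoint, $h$ is smooth, and all its derivatives vanish at $0$. The $j$th run meets the support of $h$ only at $x_3$. Hence Algorithm 2.1 breaks down from every $t_j\bar x_0$.

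Thus no thin exceptional set depending only on $H$ can serve for the single-rank update. Whether one depending on the whole problem can do so is left open.
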